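# Optimal single-axis constants and multi-axis lower bounds in the Schatten norm estimates for quaternion block multilevel Toeplitz matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lailoune, Loi, and Serra-Capizzano proved that single-axis quaternion block multilevel Toeplitz matrices satisfy the classical Schatten $p$-norm estimate up to a factor $4$. We determine the optimal factor for every $1\le p\le\infty$, every block size, and every single-axis kernel. Its largest value is $2$. We then consider Fourier kernels that are ordered products of one-variable exponentials with arbitrary axes. We compute their Weyl symbols and bound the optimal factor by a product over the angles between consecutive axes. The bound is exact for $p=1,2,\infty$. It is exact for every $p$ if, on each side of the kernel, the axes are coplanar or consecutive axes are orthogonal. For $p\ne2$, a family of such kernels admits a common constant if and only if the sum of the angles stays bounded. With $d$ levels and orthogonal consecutive axes on the left, an explicit generating function of modulus one yields Hermitian positive definite matrices whose norms tend to $2^{d/2}$.

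## 1 Introduction

Quaternion Toeplitz matrices occur in signal processing, for instance in linear prediction [8]. One tool in their asymptotic analysis is an inequality that turns approximation of generating functions into approximation of matrices:
$$
\|T_{\boldsymbol n}(F)\|_p\le C\,N_{\boldsymbol n}^{1/p}\,\|F\|_{L^p}. \tag{1.1}
$$
Here $F$ is an $s\times t$ matrix-valued function on the $d$-dimensional torus with normalized measure, $N_{\boldsymbol n}=n_1\cdots n_d$, and $\|\cdot\|_p$ is the Schatten norm. Over $\mathbb C$ the best constant is $1$ [12, 13].

Over $\mathbb H$, the matrix also depends on the Fourier kernel. Each variable needs an imaginary axis, and its exponential can stand on either side of $F$. When all axes coincide, Lailoune, Loi, and Serra-Capizzano [7, Thm. 4.10] obtain (1.1) with $C=4$, for any number of levels. They note that this value is not optimal, and they list kernels with several axes among their future directions. To our knowledge, neither question has been settled since.

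We study both questions. Write $C_p$ for the best constant in (1.1) and put $\delta=|1/2-1/p|$. The contributions are as follows.

1. For one axis, $C_p=2^{\delta}$ for one-sided kernels and $C_p=2^{2\delta}$ for sandwich kernels. The only exception is that one factor $2^\delta$ disappears for certain row or column shapes when $p<2$ (Theorem 4.1).

2. For arbitrary axes, we give the complex symbol and the Weyl distributions (Theorem 3.1). Each angle $\alpha$ between consecutive axes multiplies $C_p$ by at most the $\ell^p$ operator norm of the plane rotation through $\alpha/2$. The resulting bound is exact for $p=1,2,\infty$. It is exact for all $p$ when each side has coplanar axes or orthogonal consecutive axes (Theorem 4.3). This covers every kernel with at most two levels.

3. Coplanarity cannot be dropped. For scalar or vector generating functions, angles in $(0,\pi/2)$, and $p\ne1,2,\infty$, it is also necessary for equality (Theorem 4.4).

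4. For every kernel, $\log C_p$ is comparable to $\delta$ times the sum of the angles, up to a bounded additive term (Theorem 4.5). For $p\neq2$, the level-independent estimate of [7] therefore extends exactly to those families in which this sum is bounded. An explicit five-level matrix of order $243$ already exceeds the constant $4$ (Section 5).

5. The inequality (1.1) can be reversed in the limit $\boldsymbol n\to\infty$, with best constant $C_{p'}$, where $1/p+1/p'=1$ (Theorem 4.6).

Several ingredients come from earlier work. The single-axis symbol is that of [7], preceded in the scalar Hermitian case by [8]. Product kernels appear in [2], and reductions of two-axis transforms to complex ones in [6, 11]. Our elementary change of axis is a form of the representation formula for slice functions [3]. That formula is used to compare norms on different slices in [4] and in [9], where a factor $2$ is recorded for the scalar supremum norm in one variable. The exact dependence on oblique angles in the block case relies on Heinävaara's theorem on two-dimensional subspaces of Schatten classes [5]. The Gaussian averaging in Appendix C is the classical device of Marcinkiewicz and Zygmund.

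**Organization of the paper.** Section 2 fixes the notation and introduces the rotation constant. Section 3 gives the symbols and the reduction to one axis. Section 4 states the results on $C_p$, Section 5 presents the example, and Section 6 lists what remains open. Appendix A records the quoted results, and Appendices B and C contain the proofs.

## 2 Notation and preliminary tools

### 2.1 Symplectic embedding and norms

We identify $\mathbb C$ with $\mathbb R+\mathbb R\mathbf i$, so that $\mathbb H=\mathbb C\oplus\mathbb C\mathbf j$ and
$$
\omega z=\bar z\,\omega\qquad(z\in\mathbb C,\ \omega\in\mathbb C\mathbf j). \tag{2.1}
$$
An *axis* is a purely imaginary unit quaternion, also regarded as a vector of $\mathbb R^3$. For complex matrices $Z,W$ of equal size, let
$$
\Phi(Z+W\mathbf j)=\begin{bmatrix}Z&W\\-\overline W&\overline Z\end{bmatrix}.
$$
This real-linear map respects products and adjoints, and it doubles the multiplicity of each singular value [14]. Hence $\|\Phi(A)\|_p=2^{1/p}\|A\|_p$. On block matrices, $\Phi$ acts blockwise.

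The torus $\mathbb T^d=[-\pi,\pi)^d$ and all finite sets carry their uniform probability measures. We write $\|F\|_{L^p}$ for the $L^p$ norm of $\theta\mapsto\|F(\theta)\|_p$. Throughout,
$$
1\le p\le\infty,\qquad \delta=|1/2-1/p|,\qquad p_*=\min\{p,p'\}.
$$

### 2.2 Kernels and Toeplitz matrices

A *kernel* consists of two lists of axes, $\mu=(\mu_1,\dots,\mu_a)$ and $\nu=(\nu_1,\dots,\nu_b)$, with $d=a+b\ge1$. One list may be empty. Write $\theta=(x,y)\in\mathbb T^a\times\mathbb T^b$. For $F\in L^1(\mathbb T^d;\mathbb H^{s\times t})$, define
$$
\widehat F(k,l)=\int e^{-\mu_ak_ax_a}\cdots e^{-\mu_1k_1x_1}\,F(x,y)\,e^{-\nu_1l_1y_1}\cdots e^{-\nu_bl_by_b}\,d\theta \tag{2.2}
$$
and
$$
T_{\boldsymbol n}(F)=\bigl[\widehat F(\boldsymbol u-\boldsymbol v)\bigr]_{\boldsymbol u,\boldsymbol v\in\Lambda_{\boldsymbol n}},\qquad \Lambda_{\boldsymbol n}=\prod_{j=1}^d\{0,\dots,n_j-1\}.
$$
When every axis equals $\mathbf i$, these are the left, right, and sandwich matrices of [7], up to the numbering of the variables.

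Let $C_p=C_p(\mu,\nu;s,t)$ be the least constant for which (1.1) holds for all $\boldsymbol n$ and all $F\in L^p$. Let $\kappa_0\in\{1,2\}$ be the number of nonempty lists, and set
$$
\kappa=\begin{cases}\kappa_0-1,&\text{if }p<2\text{ and either }(a\ge1,\ s=1)\text{ or }(b\ge1,\ t=1),\\ \kappa_0,&\text{otherwise.}\end{cases} \tag{2.3}
$$

The *angles* of the list $\mu$ are
$$
\alpha_j=\arccos|\langle\mu_j,\mu_{j+1}\rangle|\in[0,\pi/2],\qquad 1\le j<a.
$$
We put $\gamma_j=\alpha_j/2$ and $L(\mu)=\sum_j\alpha_j$. A list is *coplanar* if it spans a subspace of $\mathbb R^3$ of dimension at most two. Objects attached to $\nu$ carry a prime.

Changing the sign of an axis, and reflecting the corresponding variable in $F$, alters neither side of (1.1). We therefore assume that consecutive axes have nonnegative scalar product.

### 2.3 The rotation constant

For $\alpha=2\gamma\in[0,\pi/2]$, let $\rho_p(\alpha)$ be the operator norm on $(\mathbb R^2,\|\cdot\|_p)$ of
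$$
(A,B)\longmapsto(A\cos\gamma-B\sin\gamma,\ A\sin\gamma+B\cos\gamma). \tag{2.4}
$$
Set $\Pi_p(\mu)=\prod_{j<a}\rho_p(\alpha_j)$, where an empty product equals $1$.

**Lemma 2.1 (Rotations).**

(i) We have $\|(\cos\gamma,\sin\gamma)\|_{p_*}\le\rho_p(\alpha)\le(1+\sin\alpha)^\delta$. The three quantities coincide if $p\in\{1,2,\infty\}$ or $\alpha\in\{0,\pi/2\}$.

(ii) The map (2.4) also has norm $\rho_p(\alpha)$ on pairs of quaternion $s\times t$ matrices, normed by $\|(\|A\|_p,\|B\|_p)\|_p$.

(iii) Let $p\notin\{1,2,\infty\}$ and $0<\alpha<\pi/2$. The vectors of $\mathbb R^2$ at which (2.4) attains its norm form two orthogonal lines. Neither these lines nor their images have slope $0$, $\pm1$, or $\infty$.

*See Appendix B for the proof.*

**Remark 2.2.** The upper bound in (i) can be strict. Since $4(\cos^4\varphi+\sin^4\varphi)=3+\cos4\varphi$, the number $\lambda=\rho_4(\alpha)^4$ solves $|e^{2\mathbf i\alpha}-\lambda|=3(\lambda-1)$. This gives
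$$
\rho_4(\alpha)^2=\frac{\sin\alpha+\sqrt{8+\sin^2\alpha}}{\sqrt8}.
$$
At $\alpha=\pi/6$ the value is about $1.192$, whereas (i) gives about $1.225$.

## 3 Multi-axis quaternion Toeplitz sequences

### 3.1 Embedded symbols and Weyl distributions

We write $\boldsymbol n\to\infty$ for $\min_jn_j\to\infty$. The relation $\{A_{\boldsymbol n}\}\sim_\sigma G$ means that, for every continuous compactly supported $\psi$, the mean of $\psi$ over the singular values of $A_{\boldsymbol n}$ tends to the integral of its mean over those of $G(\theta)$. The relation $\sim_\lambda$ is the analogue for eigenvalues.

For an axis $\xi$, let $P_\xi^{\pm1}=\frac12(I\mp\mathbf i\,\Phi(\xi I))$, of order $2s$ or $2t$ as required. With coordinatewise products in the arguments of $F$, define
$$
G_F(x,y)=\sum_{e\in\{\pm1\}^a}\ \sum_{e'\in\{\pm1\}^b}P_{\mu_a}^{e_a}\cdots P_{\mu_1}^{e_1}\,\Phi\bigl(F(ex,e'y)\bigr)\,P_{\nu_1}^{e'_1}\cdots P_{\nu_b}^{e'_b}. \tag{3.1}
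$$

**Theorem 3.1 (Symbol, distributions, and limiting norm).** For every kernel and every $F\in L^1$,
$$
\Phi(T_{\boldsymbol n}(F))=T_{\boldsymbol n}(G_F),\qquad \{T_{\boldsymbol n}(F)\}\sim_\sigma G_F,
$$
where $T_{\boldsymbol n}(G_F)$ is the usual complex Toeplitz matrix. If every $T_{\boldsymbol n}(F)$ is Hermitian, then also $\{T_{\boldsymbol n}(F)\}\sim_\lambda G_F$. For $F\in L^p$,
$$
\mathcal N_p(F):=\sup_{\boldsymbol n}\frac{\|T_{\boldsymbol n}(F)\|_p}{N_{\boldsymbol n}^{1/p}}=\lim_{\boldsymbol n\to\infty}\frac{\|T_{\boldsymbol n}(F)\|_p}{N_{\boldsymbol n}^{1/p}}=2^{-1/p}\|G_F\|_{L^p}. \tag{3.2}
$$

*See Appendix B for the proof.*

When all axes equal $\mathbf i$, we denote the coefficients (2.2) of a function $H=Z+W\mathbf j$ by $\widehat H^{\,\circ}$ and its symbol by $\mathcal GH$. In that case (3.1) becomes the formula of [7]:
$$
\mathcal GH(x,y)=\begin{bmatrix}Z(x,y)&W(x,-y)\\-\overline{W(-x,y)}&\overline{Z(-x,-y)}\end{bmatrix}. \tag{3.3}
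$$

### 3.2 Reduction to a single axis

**Lemma 3.2 (Frames).** There are unit quaternions $q_1,\dots,q_a$ and unit elements $\omega_1,\dots,\omega_{a-1}$ of $\mathbb C\mathbf j$ such that
$$
\mu_j=q_j\mathbf i\bar q_j,\qquad \bar q_{j+1}q_j=w_j:=\cos\gamma_j+\omega_j\sin\gamma_j.
$$
If $\mu$ is coplanar, every $\omega_j$ can be taken in $\{\mathbf j,-\mathbf j\}$. Conversely, if the $\omega_j$ agree up to sign, then $\mu$ is coplanar.

Fix such frames for both lists. Frame factors belonging to an empty list are read as $1$. Let $R_j$ change the signs of $x_1,\dots,x_j$, and let $R'_j$ change those of $y_1,\dots,y_j$. Define
$$
V_jK=\cos\gamma_j\,K+\sin\gamma_j\,\omega_j\,(K\circ R_j),\qquad
V'_jK=\cos\gamma'_j\,K-\sin\gamma'_j\,(K\circ R'_j)\,\omega'_j.
$$
Put $\mathcal V=V_{a-1}\cdots V_1$ and $\mathcal V'=V'_{b-1}\cdots V'_1$. These two operators commute. Each factor is inverted by changing the sign of its sine.

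**Proposition 3.3 (Axis reduction).** Let $F\in L^1$ and $H=\mathcal V\mathcal V'(\bar q_1Fq'_1)$. Then
$$
\widehat F=q_a\,\widehat H^{\,\circ}\,\overline{q'_b},\qquad G_F=\Phi(q_aI_s)\,\mathcal GH\,\Phi(\overline{q'_b}I_t).
$$

*See Appendix B for both proofs.*

## 4 Schatten-norm constants

### 4.1 Single-axis kernels

**Theorem 4.1 (Optimal single-axis constant).** If all axes equal $\mathbf i$, then $C_p=2^{\kappa\delta}$ for all $d,s,t,p$. The supremum of $\mathcal N_p(F)/\|F\|_{L^p}$ is attained by a function of $\operatorname{sgn}x_a$ and $\operatorname{sgn}y_b$ alone. If $p\ge2$ and $s=t$, this function can be chosen so that every $T_{\boldsymbol n}(F)$ is Hermitian positive semidefinite.

*See Appendix C for the proof.*

Thus the factor $4$ in [7, Thm. 4.10] can be lowered to $2$ and no further. For one-sided kernels the corresponding value is $\sqrt2$.

### 4.2 A finite-dimensional model

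On functions $f:\{\pm1\}^{a-1}\to\mathbb H$, let $\tau_j$ reverse the $j$th coordinate. Put
$$
M_j=\cos\gamma_j+\sin\gamma_j\,\omega_j\tau_j,\qquad M_\mu=M_{a-1}\cdots M_1,\qquad \Gamma_p(\mu)=\|M_\mu\|_{L^p\to L^p}.
$$
For $a\le1$, set $\Gamma_p(\mu)=1$.

**Proposition 4.2 (Two-sided estimate).** For every kernel, $\Gamma_p\le\Pi_p$ for each list, and
$$
2^{\kappa\delta}\,\Gamma_p(\mu)\Gamma_p(\nu)\ \le\ C_p\ \le\ 2^{\kappa\delta}\,\Pi_p(\mu)\Pi_p(\nu)\ \le\ 2^{d\delta}. \tag{4.1}
$$
The first inequality is an equality when $\min\{s,t\}=1$.

*See Appendix C for the proof.*

### 4.3 The product formula

**Theorem 4.3 (Exact multi-axis constants).** Assume either that $p\in\{1,2,\infty\}$, or that each of the lists $\mu,\nu$ is coplanar or has all its angles in $\{0,\pi/2\}$. Then, for all $s,t$,
$$
C_p=2^{\kappa\delta}\prod_{j<a}\rho_p(\alpha_j)\prod_{j<b}\rho_p(\alpha'_j). \tag{4.2}
$$
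In particular, every kernel satisfies
$$
C_\infty^2=2^{\kappa_0}\prod_{j<a}(1+\sin\alpha_j)\prod_{j<b}(1+\sin\alpha'_j).
$$
If all angles equal $\pi/2$, and if $p\ge2$ or $\min\{s,t\}\ge2$, then $C_p=2^{d\delta}$.

For the remaining values of $p$, the angles alone do not determine the constant.

**Theorem 4.4 (Necessity of coplanarity).** Let $\min\{s,t\}=1$ and $p\notin\{1,2,\infty\}$, and let all angles lie in $(0,\pi/2)$. Then (4.2) holds if and only if each of the two lists is coplanar.

*See Appendix C for both proofs.*

### 4.4 Level-independent bounds and the reverse estimate

**Theorem 4.5 (Growth with the total angle).** For every kernel and all $s,t,p$, with $L=L(\mu)+L(\nu)$,
$$
e^{\delta(L-1)/200}\ \le\ 2^{-\kappa\delta}C_p\ \le\ e^{\delta L}.
$$
Hence, for any fixed $p\ne2$, a family of kernels satisfies (1.1) with a common constant if and only if $L$ is bounded on the family.

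**Theorem 4.6 (Reverse estimate).** For every kernel and every $F\in L^p(\mathbb T^d;\mathbb H^{s\times t})$,
$$
\|F\|_{L^p}\le C_{p'}\,\mathcal N_p(F).
$$
The constant $C_{p'}=C_{p'}(\mu,\nu;s,t)$ is optimal.

*See Appendix C for both proofs.*

## 5 An explicit example

The growth in Theorem 4.3 is visible at small sizes. Let $B_n$ be the complex Toeplitz matrix of order $n$ generated by the indicator of $(0,\pi)$. Its eigenvalues lie in $(0,1)$.

**Theorem 5.1 (A unimodular extremal function).** Let $b=0$, and let consecutive axes of $\mu=(\mu_1,\dots,\mu_d)$ be orthogonal. Put $\xi_j(x)=1$ if $x_jx_{j+1}>0$ and $\xi_j(x)=-\omega_j$ otherwise. Define
$$
F(x)=q_1\,\xi_1(x)\cdots\xi_{d-1}(x)\,\frac{1+\mathbf j\operatorname{sgn}x_d}{\sqrt2}\,\bar q_d.
$$
Then $|F|=1$ almost everywhere, and $T_{\boldsymbol n}(F)$ is Hermitian positive definite with eigenvalues
$$
2^{d/2}\,\lambda_{i_1}(B_{n_1})\cdots\lambda_{i_d}(B_{n_d}),\qquad 1\le i_j\le n_j.
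$$
As $\boldsymbol n\to\infty$, the eigenvalue distribution tends to the measure with mass $2^{-d}$ at $2^{d/2}$ and the remaining mass at $0$.

*See Appendix C for the proof.*

The dependence of $F$ on neighbouring signs resembles the Rudin–Shapiro construction. Since $\lambda_{\max}(B_2)=\frac12+\frac1\pi$ and $\lambda_{\max}(B_3)=\frac12+\frac{\sqrt2}\pi$, the norm of $T_{(n,\dots,n)}(F)$ takes the following rounded values.

| | $d=1$ | $d=2$ | $d=5$ | $d=10$ |
|---|---|---|---|---|
| $n=2$ | 1.157 | 1.339 | 2.076 | 4.309 |
| $n=3$ | 1.344 | 1.806 | 4.381 | 19.19 |
| $n\to\infty$ | 1.414 | 2 | 5.657 | 32 |

For $n=3$ and every $d$, the norm exceeds $N_{\boldsymbol n}^{0.26}$, although $|F|=1$.

## 6 Conclusions and open problems

The single-axis Schatten estimate of [7] now has its optimal constant for all $1\le p\le\infty$ and all block sizes. The Weyl distributions extend to every kernel of the form (2.2). For $p\ne2$, a level-independent norm estimate survives exactly when the total angle is bounded. Three questions are not settled here:

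- a closed form for $\Gamma_p(\mu)$ for general noncoplanar lists when $p\ne1,2,\infty$;
- whether the first inequality in (4.1) is always an equality when $\min\{s,t\}\ge2$;
- the best constant for a fixed size $\boldsymbol n$.

## Appendix A. Quoted results on complex matrices

**Theorem A.1** (Tilli [15]; see also [7, App. A]). If $G$ is an integrable complex matrix-valued function on $\mathbb T^d$, possibly rectangular, then $\{T_{\boldsymbol n}(G)\}\sim_\sigma G$. If $G$ is Hermitian almost everywhere, then $\{T_{\boldsymbol n}(G)\}\sim_\lambda G$.

**Theorem A.2** ([12, Cor. 3.5 and Sec. 3.3]). If moreover $G\in L^p$, then $\|T_{\boldsymbol n}(G)\|_p\le N_{\boldsymbol n}^{1/p}\|G\|_{L^p}$, whether or not $G$ is Hermitian.

**Lemma A.3** (see [1, 10]). Split a complex matrix $X$ into two block rows, or two block columns, $X_1$ and $X_2$. Put $S=\|(\|X_1\|_p,\|X_2\|_p)\|_p$. Then
$$
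S\le\|X\|_p\le2^\delta S\quad(p\ge2),\qquad 2^{-\delta}S\le\|X\|_p\le S\quad(p\le2).
$$

For rows and $2\le p<\infty$, these are the standard trace inequalities
$$
\operatorname{tr}A^{p/2}+\operatorname{tr}B^{p/2}\le\operatorname{tr}(A+B)^{p/2}\le2^{p/2-1}\bigl(\operatorname{tr}A^{p/2}+\operatorname{tr}B^{p/2}\bigr)
$$
with $A=X_1^*X_1$ and $B=X_2^*X_2$. They are reversed for $p\le2$. The other cases follow by taking limits and adjoints.

**Theorem A.4** (Heinävaara [5, Thm. 1.4 and Cor. 1.5]). Let $1\le p<\infty$, and let $A,B$ be complex matrices of equal size. There are a positive measure $m$ and real functions $f,g\in L^p(m)$ such that
$$
\|uA+vB\|_p=\|uf+vg\|_{L^p(m)}\qquad\text{for all }u,v\in\mathbb R.
$$
Rectangular matrices are covered by padding with zeros.

## Appendix B. Proofs of the preliminary and structural results

**Proof of Lemma 2.1.** (i) On $\mathbb C^2$, the rotation has norm $1$ for $p=2$. For $p=1,\infty$ it has norm $\cos\gamma+\sin\gamma=(1+\sin\alpha)^{1/2}$. The Riesz–Thorin theorem gives the upper bound. For the lower bound, apply the rotation and its transpose to $(1,0)$ and use duality. In the listed cases the two bounds agree, because $1/p_*=1/2+\delta$.

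(ii) For $p<\infty$, apply Theorem A.4 to $\Phi(A),\Phi(B)$, use the real inequality pointwise for $(f,g)$, and integrate. For $p=\infty$, use the triangle inequality. Equality is reached on real multiples of one matrix.

(iii) The function $h(\varphi)=\log\|(\cos\varphi,\sin\varphi)\|_p$ is $C^1$, even, and $\pi/2$-periodic. We must find the maximizers of $h(\varphi+\gamma)-h(\varphi)$. For $0<\varphi<\pi/4$ and $z=\tan\varphi=e^{-v}$,
$$
h'(\varphi)=\frac{z^{p-1}-z}{1+z^p},\qquad
\frac{d}{dz}\,\frac{z^{p-1}-z}{1+z^p}=\frac{2z^{p-1}\bigl[(p-1)\cosh v-\cosh((p-1)v)\bigr]}{(1+z^p)^2}.
$$
Thus $h'$ vanishes exactly on $\frac\pi4\mathbb Z$ and has alternating signs on the intervals between its zeros. The quotient $\cosh((p-1)v)/\cosh v$ is strictly monotone for $v>0$. Hence, on each such interval, $|h'|$ increases strictly to a peak and then decreases strictly.

A maximizer satisfies $h'(\varphi)=h'(\varphi+\gamma)$. Since $0<\gamma<\pi/4$, both points lie in the same open interval. The maximum is positive, so $h'>0$ on that interval. The peak lies between the two points, and on the range of $\varphi$ where this happens, $h'(\varphi+\gamma)-h'(\varphi)$ is strictly decreasing. Therefore the maximizer is unique modulo $\pi/2$, and $\varphi,\varphi+\gamma\notin\frac\pi4\mathbb Z$. ∎

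**Proof of Theorem 3.1.** For an axis $\xi$ and real $u$,
$$
\Phi(e^{-\xi u}I)=e^{-\mathbf iu}P_\xi^{+1}+e^{\mathbf iu}P_\xi^{-1}.
$$
Apply $\Phi$ to (2.2) and expand every exponential in this way. In the term indexed by $(e,e')$, substitute $(x,y)\mapsto(ex,e'y)$. This shows that $\Phi(\widehat F)$ is the sequence of complex Fourier coefficients of $G_F$, which proves the matrix identity.

If all $T_{\boldsymbol n}(F)$ are Hermitian, then $G_F$ is Hermitian almost everywhere, by uniqueness of Fourier coefficients. Both distributions now follow from Theorem A.1.

By Theorem A.2, the supremum in (3.2) is at most $2^{-1/p}\|G_F\|_{L^p}$. It remains to bound the lower limit from below by the same number. For $p<\infty$, apply the singular value distribution to test functions increasing to $\sigma^p$. For $p=\infty$, apply it to nonnegative test functions supported near $\|G_F\|_{L^\infty}$ and positive at that point. ∎

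**Proof of Lemma 3.2.** Conjugations by unit quaternions realize all rotations of $\mathbb R^3$, so $q_1$ exists. Given $q_j$, the axis $\bar q_j\mu_{j+1}q_j$ makes the angle $\alpha_j$ with $\mathbf i$. For some unit $\omega_j\in\mathbb C\mathbf j$, it therefore equals
$$
\mathbf i\cos\alpha_j+\mathbf i\omega_j\sin\alpha_j=\mathbf iw_j^2=\bar w_j\mathbf iw_j.
$$
Take $q_{j+1}=q_j\bar w_j$.

Suppose that all $\mu_j$ are orthogonal to an axis $\xi$, and choose $q_1$ so that also $q_1\mathbf j\bar q_1=\xi$. If $q_j\mathbf j\bar q_j=\xi$, then $\bar q_j\mu_{j+1}q_j$ is orthogonal to $\mathbf j$, and we can take $\omega_j=\pm\mathbf j$. Then $q_{j+1}\mathbf j\bar q_{j+1}=\xi$, and the induction continues.

Conversely, if every $\omega_j$ equals $\pm\omega$, then $q_j\omega\bar q_j$ is independent of $j$ and orthogonal to $\mu_j$. ∎

**Proof of Proposition 3.3.** The left factor in (2.2) equals
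$$
q_a\,e^{-\mathbf ik_ax_a}\,w_{a-1}\,e^{-\mathbf ik_{a-1}x_{a-1}}\cdots w_1\,e^{-\mathbf ik_1x_1}\,\bar q_1.
$$
Put $u=k_1x_1+\dots+k_jx_j$. By (2.1),
$$
w_je^{-\mathbf iu}=e^{-\mathbf iu}\cos\gamma_j+e^{\mathbf iu}\omega_j\sin\gamma_j.
$$
The substitution $R_j$ in the second term gives
$$
\int w_je^{-\mathbf iu}K\,dx_1\cdots dx_j=\int e^{-\mathbf iu}\,V_jK\,dx_1\cdots dx_j.
$$
Apply this identity for $j=1,\dots,a-1$ in turn. The right factor equals $q'_1e^{-\mathbf il_1y_1}\overline{w'_1}\cdots e^{-\mathbf il_by_b}\overline{q'_b}$, and the same computation produces the operators $V'_j$. This proves the first identity. The second follows from uniqueness of Fourier coefficients. ∎

## Appendix C. Proofs of the Schatten-norm results

By (3.2), $C_p$ is the supremum of $2^{-1/p}\|G_F\|_{L^p}/\|F\|_{L^p}$. We use the signs
$$
\varepsilon=\operatorname{sgn}x_a,\qquad \eta_j=\operatorname{sgn}(x_jx_{j+1})\quad(j<a),
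$$
and their analogues $\varepsilon',\eta'_j$ for $y$. These signs are independent and uniformly distributed, and they are independent of the absolute values of the variables.

**Proof of Theorem 4.1.** *Upper bound.* Cut a $2s\times2t$ matrix $X$ into two block rows if $b=0$, two block columns if $a=0$, and four blocks otherwise. Let $[X]_p$ be the $\ell^p$ norm of the list of Schatten norms of the pieces. By (3.3), each piece of $\mathcal GH$ is the corresponding piece of $\Phi(H)$ composed with a reflection. Hence $[\mathcal GH]_p$ and $[\Phi(H)]_p$ have the same $L^p$ norm.

Applying Lemma A.3 once or twice gives
$$
[X]_p\le\|X\|_p\le2^{\kappa_0\delta}[X]_p\quad(p\ge2),\qquad
\|X\|_p\le[X]_p\le2^{\kappa_0\delta}\|X\|_p\quad(p\le2).
$$
In both ranges, $\|\mathcal GH\|_{L^p}\le2^{\kappa_0\delta}\|\Phi(H)\|_{L^p}$.

Now let $p<2$, $a\ge1$, and $s=1$. Then $\Phi(H)\Phi(H)^*$ is a multiple of $I_2$, so Lemma A.3 holds with $S=\|\Phi(H)\|_p$ when $\Phi(H)$ is cut into rows. Making this cut first saves one factor $2^\delta$. The case $b\ge1$, $t=1$ is symmetric. Thus $C_p\le2^{\kappa\delta}$.

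*Lower bound.* Let $\chi$ be the indicator of the set where those of $\varepsilon,\varepsilon'$ that are present equal $1$. Take $H_0$ from the table, padded with zeros to size $s\times t$. In the first row, replace $\varepsilon$ by $\varepsilon'$ if $a=0$. The last column is read off from (3.3).

| Range | $(\kappa_0,\kappa)$ | $H_0$ | $\Vert H_0\Vert_{L^p}$ | Nonzero singular values of $\mathcal GH_0$ |
|---|---|---|---|---|
| $p\ge2$ | $(1,1)$ | $1+\varepsilon\mathbf j$ | $2^{1/2}$ | $2$ |
| $p\ge2$ | $(2,2)$ | $1$ if $\varepsilon=\varepsilon'$, otherwise $\varepsilon\mathbf j$ | $1$ | $2$ if $\varepsilon=\varepsilon'$, otherwise none |
| $p<2$ | $(1,0)$ | $1$ | $1$ | $1,1$ |
| $p<2$ | $(1,1)$ | $\chi\cdot(1,\mathbf j)^{\mathsf T}$ if $b=0$; $\chi\cdot(1,\mathbf j)$ if $a=0$ | $2^{1/2-1/p}$ | $1,1$ |
| $p<2$ | $(2,1)$ | $\chi\cdot(1+\mathbf j)$ | $2^{1/2-2/p}$ | $1$ |
| $p<2$ | $(2,2)$ | $\chi\cdot(1,\mathbf j)^{\mathsf T}(1,\mathbf j)$ | $2^{1-2/p}$ | $1,1$ |

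In the last row, the constant matrix has rank one and norm $2$, while its components $Z$ and $W$ are unitary of order two. In every row,
$$
2^{-1/p}\|\mathcal GH_0\|_{L^p}=2^{\kappa\delta}\|H_0\|_{L^p}. \tag{C.1}
$$
In the first two rows, each value of $\mathcal GH_0$ before padding is $0$ or $\left[\begin{smallmatrix}1&\pm1\\\pm1&1\end{smallmatrix}\right]$. This gives the assertion on semidefiniteness. ∎

Two lemmas prepare the multi-axis case. Let $\mathcal E$ be the space of functions $f$ on $\{\pm1\}^{a-1}$ such that $f(\eta)\in\mathbb C$ when $\prod_j\eta_j=1$, and $f(\eta)\in\mathbb C\mathbf j$ otherwise. Each $M_j$ preserves $\mathcal E$ and its pointwise orthogonal complement.

**Lemma C.1 (Averaging).** The restriction of $M_\mu$ to $\mathcal E$ has $L^p$ operator norm $\Gamma_p(\mu)$. So does the componentwise action of $M_\mu$ on functions with values in the Euclidean space $\mathbb H^m$.

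*Proof.* Let $p<\infty$, and let $Q$ be the pointwise orthogonal projection onto $\mathcal E$. For $f=(f_1,\dots,f_m)$ and independent standard Gaussian quaternions $z_i$, put $f_z=Q(\sum_if_iz_i)$. Then $M_\mu f_z=(M_\mu f)_z$.

The variable $\sum_if_i(\eta)z_i$ is distributed as $|f(\eta)|z_1$. Hence $\mathbb E|f_z(\eta)|^p=c\,|f(\eta)|^p$, with $c>0$ depending only on $p$. Averaging the inequality
$$
\|M_\mu f_z\|_{L^p}^p\le\|M_\mu|_{\mathcal E}\|^p\,\|f_z\|_{L^p}^p
$$
shows that the $\mathbb H^m$-valued norm is at most the norm on $\mathcal E$. The converse is clear, and $m=1$ gives $\Gamma_p(\mu)$. The case $p=\infty$ follows by continuity in finite dimension. ∎

**Lemma C.2 (Point masses).** Let $U=(A_m+B_m\tau_m)\cdots(A_1+B_1\tau_1)$, with $A_i,B_i\in\mathbb H$, act on functions $\{\pm1\}^m\to\mathbb H$. Then
$$
\|U\|_{L^p\to L^p}\ge\prod_{i=1}^m\|(|A_i|,|B_i|)\|_{p_*}.
$$

*Proof.* Let $f$ be the indicator of $(1,\dots,1)$. Then
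$$
|Uf(\eta)|=\prod_{\eta_i=1}|A_i|\prod_{\eta_i=-1}|B_i|,
$$
which gives the bound with $p$ in place of $p_*$. The adjoint of $U$ is the product of the factors $\bar A_i+\bar B_i\tau_i$ in the opposite order. The same test and duality give the bound with $p'$. ∎

**Proof of Proposition 4.2.** *Upper bounds.* Write $K(\theta)=A$ and $K(R_j\theta)=\omega_jB$. Then
$$
V_jK(\theta)=A\cos\gamma_j-B\sin\gamma_j,\qquad V_jK(R_j\theta)=\omega_j(A\sin\gamma_j+B\cos\gamma_j). \tag{C.2}
$$
By Lemma 2.1(ii), $V_j$ has $L^p$ operator norm at most $\rho_p(\alpha_j)$. The same argument applies to $M_j$ and, on the right, to $V'_j$. Hence $\Gamma_p\le\Pi_p$. Proposition 3.3 and Theorem 4.1 now give the second inequality in (4.1). The third holds because there are $d-\kappa_0$ angles and $\rho_p\le2^\delta$.

For $j<a$, the reflection $R_j$ reverses $\eta_j$ and fixes the other signs and all absolute values. Thus $\mathcal V$ acts as $M_\mu$ in the variable $\eta$. After entrywise conjugation, $\mathcal V'$ acts as $M_\nu$ in $\eta'$. If $\min\{s,t\}=1$, the Schatten norm is Euclidean, and Lemma C.1 yields $C_p\le2^{\kappa\delta}\Gamma_p(\mu)\Gamma_p(\nu)$.

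*Lower bound.* By Lemma C.1, there are functions $f,f'$ of $L^p$ norm one, in the respective spaces $\mathcal E$, such that $g=M_\mu f$ and $g'=M_\nu f'$ have norms $\Gamma_p(\mu)$ and $\Gamma_p(\nu)$. For a list with at most one axis, take the constant $1$. With $H_0$ as in (C.1), put
$$
F=q_1\,f(\eta)\,H_0\,\overline{f'(\eta')}\;\overline{q'_1}.
$$
By independence, $\|F\|_{L^p}=\|H_0\|_{L^p}$. The function in Proposition 3.3 is $H=g(\eta)H_0\overline{g'(\eta')}$.

The signs $\eta,\eta'$ are unchanged by $x\mapsto-x$ and by $y\mapsto-y$. Since $g\in\mathcal E$, the matrix $\Phi(g(\eta)I_s)$ is block diagonal or block antidiagonal, and likewise for $g'$. Formula (3.3) therefore gives
$$
\mathcal GH(x,y)=\Phi(g(\eta)I_s)\;\mathcal GH_0(\pm x,\pm y)\;\Phi(\overline{g'(\eta')}I_t),
$$
where the two signs are $\prod_j\eta_j$ and $\prod_j\eta'_j$. The outer factors are $|g(\eta)|$ and $|g'(\eta')|$ times unitary matrices. Using independence again,
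$$
\|G_F\|_{L^p}=\|\mathcal GH\|_{L^p}=\Gamma_p(\mu)\Gamma_p(\nu)\,\|\mathcal GH_0\|_{L^p}.
$$
Together with (C.1), this proves the first inequality in (4.1). ∎

**Proof of Theorem 4.3.** By (4.1), it suffices to prove $\Gamma_p(\mu)\ge\Pi_p(\mu)$, and likewise for $\nu$. If $p\in\{1,2,\infty\}$ or all angles lie in $\{0,\pi/2\}$, this follows from Lemmas C.2 and 2.1(i).

If $\mu$ is coplanar, choose the frames with $\omega_j=\pm\mathbf j$. Let $(u_j,v_j)\in\mathbb R^2$ be a nonzero vector attaining $\rho_p(\alpha_j)$. Define $\psi_j(1)=u_j$ and $\psi_j(-1)=\omega_jv_j$, and put $f(\eta)=\prod_j\psi_j(\eta_j)$. All values and coefficients lie in the commutative field $\mathbb R+\mathbb R\mathbf j$, so
$$
M_\mu f(\eta)=\prod_j(M_j\psi_j)(\eta_j).
$$
By (C.2), $\|M_j\psi_j\|_{L^p}=\rho_p(\alpha_j)\|\psi_j\|_{L^p}$, and (4.2) follows. The special values come from Lemma 2.1(i). ∎

**Proof of Theorem 4.4.** Sufficiency is part of Theorem 4.3. Conversely, assume (4.2). Proposition 4.2 then forces $\Gamma_p=\Pi_p$ for both lists. We treat $\mu$, and we may assume $a\ge3$.

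First suppose that $(A,B)\in\mathbb H^2$ attains the norm of (2.4). Apply the real inequality to $(\langle A,z\rangle,\langle B,z\rangle)$ and average its $p$th power over a Gaussian $z\in\mathbb R^4$. The average is an equality, so by continuity equality holds for every $z$. These real pairs form a linear subspace, which must lie in one of the two lines of Lemma 2.1(iii). Hence $B=\lambda A$, where $\lambda$ is the slope of one of those lines. The image pair satisfies the same relation with the slope of an image line.

Let $g_0\ne0$ attain $\Gamma_p(\mu)$, and put $g_j=M_jg_{j-1}$. Each $M_j$ attains the norm $\rho_p(\alpha_j)$ at $g_{j-1}$, so equality holds on every edge of the cube in direction $j$.

Fix $j\le a-2$. The function $g=g_j$ is an extremal output of $M_j$ and an extremal input of $M_{j+1}$. Choose a square in the directions $j,j+1$ on which $g$ is not identically zero. By (C.2) and the observation above,
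$$
g(-,\pm)=\lambda_\pm\,\omega_j\,g(+,\pm),\qquad g(\pm,-)=\beta_\pm\,\omega_{j+1}\,g(\pm,+).
$$
Here $\lambda_\pm\in\{\lambda,-1/\lambda\}$ and $\beta_\pm\in\{\beta,-1/\beta\}$, for real numbers $\lambda,\beta\notin\{0,\pm1\}$. In particular $g(+,+)\ne0$. Computing $g(-,-)$ in two ways gives
$$
\omega_{j+1}\omega_j=\frac{\lambda_-}{\lambda_+}\cdot\frac{\beta_+}{\beta_-}\ \omega_j\omega_{j+1}.
$$
The real coefficient has modulus one. Each of its two factors is either $1$ or a negative number other than $-1$, so the coefficient cannot be $-1$. Thus $\omega_j$ and $\omega_{j+1}$ commute, which means $\omega_{j+1}=\pm\omega_j$. Lemma 3.2 shows that $\mu$ is coplanar. ∎

**Proof of Theorem 4.5.** The upper bound follows from (4.1) and $\rho_p(\alpha)\le(1+\sin\alpha)^\delta\le e^{\delta\alpha}$. For the lower bound, it suffices to show
$$
\log\Gamma_p(\mu)\ge\delta\,(L(\mu)-\tfrac12)/200. \tag{C.3}
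$$
Point masses are inefficient for small angles, so we first merge small angles into larger ones.

*Step 1: grouping.* Scan the indices $1,\dots,a-1$ in order, closing a group as soon as its angles sum to at least $1/2$. A closed group has sum less than $1/2+\pi/2<2.1$, and the remainder has sum less than $1/2$. The number $m$ of closed groups thus satisfies
$$
m\ge(L(\mu)-\tfrac12)/2.1.
$$

If the $i$th group contains an angle of at least $1/2$, let $J_i$ consist of that index alone. Otherwise let $J_i$ be the whole group, whose angles then have a sum $\ell\in[1/2,1)$. In this second case, choose signs $e_j$ with
$$
\Bigl|\sum_{j\in J_i}e_j\gamma_j\omega_j\Bigr|\ge\ell/4. \tag{C.4}
$$
Such signs exist because $|\langle\omega_j,\mathbf j\rangle|+|\langle\omega_j,\mathbf k\rangle|\ge1$ and $\sum_{j\in J_i}\gamma_j=\ell/2$. Set $e_j=1$ for all other indices.

*Step 2: an invariant subspace.* Consider the functions
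$$
f(\eta)=\Bigl(\prod_{j:\,e_j=-1}\eta_j\Bigr)\,h(\zeta_1,\dots,\zeta_m),\qquad \zeta_i=\prod_{j\in J_i}\eta_j.
$$
The map $h\mapsto f$ is an $L^p$ isometry. For $j\in J_i$, the operator $\tau_j$ acts on $h$ as $e_j\tilde\tau_i$, where $\tilde\tau_i$ reverses $\zeta_i$. Every other $\tau_j$ acts as the identity, so its factor $M_j$ becomes a constant unit quaternion.

The factors with $j\in J_i$ multiply to $A_i+B_i\tilde\tau_i$. Here $A_i\pm B_i$ are the values at $z=\pm1$ of the ordered product $\prod_{j\in J_i}\exp(ze_j\gamma_j\omega_j)$. Both values have modulus one, so $|A_i|^2+|B_i|^2=1$.

*Step 3: size of $B_i$.* In the first case of Step 1, $\sin\frac14\le|B_i|\le2^{-1/2}$. In the second, $B_i$ is the odd part of the power series of the ordered product, evaluated at $z=1$. Its coefficients are dominated by those of $e^{z\ell/2}$. With (C.4), this gives
$$
|B_i|\le\sinh(\ell/2)<0.53,\qquad |B_i|\ge\ell/4-\bigl(\sinh(\ell/2)-\ell/2\bigr)\ge0.22\,\ell.
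$$
In both cases $0.11\le|B_i|\le|A_i|$. Since $p_*\le2$, we have $|A_i|^{p_*}+|B_i|^{p_*}\ge|A_i|^{p_*-2}$, and therefore
$$
\log\|(|A_i|,|B_i|)\|_{p_*}\ge-\delta\log(1-|B_i|^2)\ge0.012\,\delta.
$$

The constant unit factors can be absorbed into the $A_i,B_i$ without changing their moduli. Lemma C.2 gives $\log\Gamma_p(\mu)\ge0.012\,\delta m$. This also holds for $m=0$, by testing on constants. Inequality (C.3) follows. ∎

**Proof of Theorem 4.6.** Let $D$ be the best constant in the reverse estimate. Use the pairing $\langle F,K\rangle=\int\operatorname{Re}\operatorname{tr}(F^*K)$, under which the $L^p$ and $L^{p'}$ norms are dual, over $\mathbb H$ as over $\mathbb C$. By (C.2), the operators $V_j,V'_j$ preserve this pairing. Proposition 3.3 and (3.3) then give
$$
\langle G_F,G_K\rangle=2\langle F,K\rangle.
$$
By Hölder's inequality and (3.2),
$$
\langle F,K\rangle\le\mathcal N_p(F)\,\mathcal N_{p'}(K)\le C_{p'}\,\mathcal N_p(F)\,\|K\|_{L^{p'}}.
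$$
Hence $D\le C_{p'}$.

For the converse, define on complex $2s\times2t$ functions
$$
X^\sharp(\theta)=\Phi(\mathbf jI_s)\,\overline{X(-\theta)}\,\Phi(\mathbf jI_t)^{-1}.
$$
This involution preserves the $L^p$ norms and the pairing. By (3.3), its fixed points in $L^p$ are exactly the functions $\mathcal GH$ with $H\in L^p$. By Proposition 3.3, they are also exactly the functions $G_F$ with $F\in L^p$.

Fix $K\in L^{p'}$. Then $\mathcal N_{p'}(K)$ is the supremum of $\frac12\langle X,G_K\rangle$ over $\|X\|_{L^p}\le2^{1/p}$. Replacing $X$ by $(X+X^\sharp)/2$ keeps the pairing and does not increase the norm. We may therefore take $X=G_F$ with $\mathcal N_p(F)\le1$, and then
$$
\tfrac12\langle X,G_K\rangle=\langle F,K\rangle\le D\,\|K\|_{L^{p'}}.
$$
Hence $C_{p'}\le D$. ∎

**Proof of Theorem 5.1.** Every factor of $F$ has modulus one almost everywhere. Let $H=2^{(d-2)/2}(1+\varepsilon\mathbf j)$ on the two orthants where all $x_j$ have the same sign, and let $H=0$ elsewhere. Since $V_j^{-1}$ acts as $(1-\omega_j\tau_j)/\sqrt2$ in the variable $\eta$,
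$$
\mathcal V^{-1}H=\xi_1\cdots\xi_{d-1}\,(1+\varepsilon\mathbf j)/\sqrt2.
$$
Thus $F=q_1(\mathcal V^{-1}H)\bar q_d$. There are no exponentials on the right, so Proposition 3.3 gives $\widehat F=q_d\widehat H^{\,\circ}\bar q_d$. Consequently $\Phi(T_{\boldsymbol n}(F))$ is unitarily similar to $T_{\boldsymbol n}(\mathcal GH)$.

The matrices $E_\pm=\frac12\left[\begin{smallmatrix}1&\pm1\\\pm1&1\end{smallmatrix}\right]$ are complementary orthogonal projections. By (3.3), $\mathcal GH$ equals $2^{d/2}E_+$ on $(0,\pi)^d$, equals $2^{d/2}E_-$ on $(-\pi,0)^d$, and vanishes elsewhere. Hence
$$
T_{\boldsymbol n}(\mathcal GH)=2^{d/2}\Bigl[\Bigl(\bigotimes_jB_{n_j}\Bigr)\otimes E_++\Bigl(\bigotimes_j\overline{B_{n_j}}\Bigr)\otimes E_-\Bigr].
$$
This matrix is Hermitian positive definite. Its eigenvalues are the stated numbers, each taken twice, and $\Phi$ doubles the eigenvalues of a Hermitian matrix. The limiting distribution follows from Theorem A.1. ∎
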